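# ON Q-MATRICES OVER CONVEX CONES

Claude

*Autonomous unpublished manuscript*

Pang asked when solvability of a linear complementarity problem for every right-hand side (the property Q) forces the homogeneous problem to have only the zero solution (the property R₀). We determine, among tame (o-minimal) proper cones, those over which this happens for copositive matrices. For symmetric matrices it happens over all of them, including the semidefinite cone. For matrices in the interior of Q it happens exactly over the polyhedral cones. For arbitrary copositive matrices it happens exactly over the polyhedral cones of dimension at most three. The symmetric result extends to convex perturbations of quadratic forms, under tameness and a lower bound on the form. It fails for a cone with $C^\infty$ boundary.

*Key words:* Classes of Matrices, Copositivity, Conic Complementarity Problem, Coercivity, O-minimal Structure.

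## 1. Introduction

Let $K\subseteq\mathbb R^n$ be a closed convex cone with dual $K^*$. The problem $(q,M)$ over $K$ asks for a vector $z$ with

$$z\in K,\qquad q+Mz\in K^*,\qquad z^{\mathrm T}(q+Mz)=0 .$$

We write $M\in Q$ if it is solvable for every $q$, and $M\in R_0$ if $(0,M)$ has only the zero solution. The matrix $M$ is *copositive* if $z^{\mathrm T}Mz\ge0$ on $K$, and *strictly copositive* if moreover equality holds only at $0$.

For the orthant, Pang [13], following Aganagic and Cottle [1], showed that $Q$ and $R_0$ agree on L-matrices. He also showed that symmetric copositive-plus Q-matrices are strictly copositive, and he conjectured that every semimonotone Q-matrix is in $R_0$. Jeter and Pye [7] disproved the conjecture, which holds only for $n\le3$ [14]. For copositive matrices the following is known.

**Theorem.** *Let $K=\mathbb R^n_+$ and let $M\in Q$ be copositive. Then $M\in R_0$ if $M$ is symmetric (Gowda [4]) or if $n\le3$ (Jeter and Pye [6]). In general $M$ need not be in $R_0$ (Murthy, Parthasarathy and Ravindran [11]).*

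These results belong to a setting with finitely many complementary cones, a finiteness that second-order and semidefinite problems lack. We know of no earlier version of the symmetric statement for such problems without a further hypothesis such as copositive-plus.

Here we decide, for every tame proper cone, whether $Q$ implies $R_0$ for symmetric copositive matrices, for copositive matrices in the interior of $Q$, and for all copositive matrices (Theorem 13). The symmetric case comes from Theorem 3. One of its consequences concerns quadratic programs over a closed convex semialgebraic set. If the objective is bounded below for one linear term and has a stationary point for every linear term, then it attains a global minimum for every linear term.

## 2. Main results

A cone is *proper* if it is closed, convex and pointed and has interior points. A set or function is *tame* if it is definable in a fixed o-minimal expansion of the real field. Semialgebraic cones are tame, among them the polyhedral, second-order, semidefinite and copositive cones. The exponential and power cones are also tame, for a suitable structure. We use these standard facts [3].

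- A tame subset of $\mathbb R$ is a finite union of points and intervals, and a tame set with empty interior has measure zero.
- A tame family of nonempty sets has a tame selection.
- Finitely many tame sets and functions admit a cylindrical decomposition into finitely many $C^2$ cells, compatible with the sets, on which the functions are $C^2$.
- A semialgebraic function of one variable grows at most polynomially.

We begin with symmetric $M$ and put $f(z)=\frac12z^{\mathrm T}Mz$. Let $h$ be a proper closed convex function with recession function $h_\infty$, and consider

$$0\in q+Mz+\partial h(z). \tag{1}$$

When $h$ is the indicator function of $K$, this is $(q,M)$, and $h_\infty=h$. The *value* of a solution $z$ of (1) is $v=f(z)+q^{\mathrm T}z+h(z)$.

**Lemma 1.** *Let $M$ be symmetric, $0\in\operatorname{dom}h$ and $\eta=h_\infty(x)<\infty$. Every solution of (1) satisfies*

$$(Mx)^{\mathrm T}z\ge-q^{\mathrm T}x-\eta,\qquad v\le h(0)-f(z). \tag{2}$$

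*If $z(s)$ solves (1) for $q(s)$, and $q(s)$, $z(s)$ and $h(z(s))$ are differentiable, then*

$$v'(s)=q'(s)^{\mathrm T}z(s). \tag{3}$$

**Proof.** For all $y$ we have $h(y)\ge h(z)-(q+Mz)^{\mathrm T}(y-z)$. Taking $y=z+tx$ with $t\to\infty$ gives the first inequality, and $y=0$ gives the second. The function $r\mapsto h(z(r))+(q(s)+Mz(s))^{\mathrm T}z(r)$ is minimized at $r=s$. Its derivative therefore vanishes there, which yields (3). ∎

Differentiating critical values along tame selections is a familiar device in nonsmooth Sard theorems [2]. We apply it along the direction $Mx$, where $x$ is a zero of the form.

**Lemma 2.** *Let $M$ be symmetric, $h$ tame, $0\in\operatorname{dom}h$, and $f$ bounded below on $\operatorname{dom}h$. Suppose that $x^{\mathrm T}Mx=0$ and $q^{\mathrm T}x+h_\infty(x)<0$. Then (1) has no solution for $q+\lambda Mx$ when $\lambda$ is sufficiently large.*

**Proof.** Otherwise the tame set of solvable $\lambda$ contains a half-line. Select solutions $z(\lambda)$ tamely. Then $z(\lambda)$ and $h(z(\lambda))$ are differentiable for large $\lambda$. Since $(q+\lambda Mx)^{\mathrm T}x=q^{\mathrm T}x$, Lemma 1 gives

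$$v'(\lambda)=(Mx)^{\mathrm T}z(\lambda)\ge-q^{\mathrm T}x-h_\infty(x)>0 .$$

Thus $v(\lambda)\to\infty$. But $v$ is bounded above by (2). ∎

**Theorem 3.** *Let $M$ be symmetric and let $h$ be a proper closed convex function. Assume one of the following:*

(i) *$h$ is tame, $0\in\operatorname{dom}h$, and $f$ is bounded below on $\operatorname{dom}h$;*

(ii) *$h$ is semialgebraic, and $f$ is bounded below on $\operatorname{dom}h$ by an affine function.*

*Then the following are equivalent:*

(A) *(1) is solvable for every $q$;*

(B) *(1) is solvable for a dense set of $q$;*

(C) *$x^{\mathrm T}Mx>0$ whenever $x\ne0$ and $h_\infty(x)<\infty$;*

(D) *$(f(z)+h(z))/\|z\|\to\infty$ as $\|z\|\to\infty$.*

**Proof.** Under (D), the function $f(z)+q^{\mathrm T}z+h(z)$ has a minimizer, and a minimizer solves (1). So (D) implies (A), which implies (B).

Suppose (D) fails. Choose $z_k$ with $\|z_k\|\to\infty$, $z_k/\|z_k\|\to x$ and $f(z_k)+h(z_k)\le c\|z_k\|$. Both $f$ and $h$ have affine minorants on $\operatorname{dom}h$, so each of $f(z_k)$ and $h(z_k)$ is at most a constant times $\|z_k\|$. Hence $f(x)\le0$ and $h_\infty(x)\le\liminf h(z_k)/\|z_k\|<\infty$. Thus (C) implies (D).

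It remains to derive (C) from (B). Translating $z$ changes $f$ by an affine function, so we may assume $0\in\operatorname{dom}h$ in case (ii) too. Suppose that $x\neq0$, $\eta=h_\infty(x)<\infty$ and $f(x)\le0$. The ray through $x$ lies in $\operatorname{dom}h$, so the lower bound forces $f(x)=0$. By (B), the tame set of unsolvable $q$ has measure zero.

In case (i), Fubini's theorem shows that for almost every $q$, the vector $q+\lambda Mx$ is solvable for almost every $\lambda$. This contradicts Lemma 2 on the half-space $q^{\mathrm T}x<-\eta$.

In case (ii), (2) provides a vector $a$ and a number $b$ such that all solutions satisfy

$$v\le a^{\mathrm T}z+b. \tag{4}$$

Choose $p$ with $p^{\mathrm T}x=-1$ and $\sigma_0>0$ with $\sigma_0|a^{\mathrm T}x|\le\frac12$. Put

$$q(\sigma,L,\lambda)=\bar q+L(p+\sigma a)+\lambda Mx,\qquad 0<\sigma<\sigma_0 .$$

By Fubini's theorem we can fix $\bar q$ so that almost every triple is solvable. Select solutions $z(\sigma,L,\lambda)$ semialgebraically. Take a cylindrical decomposition with the variables in the order $\sigma,L,\lambda$, and consider an open cell that is unbounded above in $L$ and $\lambda$. It provides $0<\sigma_1<\sigma_2<\sigma_0$, a number $L_0$ and a continuous semialgebraic function $\beta$ such that $z$ and $h(z)$ are defined and $C^1$ near

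$$\{\sigma_1\le\sigma\le\sigma_2,\quad L\ge L_0,\quad \lambda\ge\beta(\sigma,L)\}.$$

On this set, once $L_0$ is large, (2)–(4) give

$$\frac{\partial v}{\partial\lambda}\ge\frac L2-\bar q^{\mathrm T}x-\eta\ge1,\qquad \frac{\partial v}{\partial\sigma}=La^{\mathrm T}z\ge L(v-b).$$

The first inequality lets us select $\lambda(L)\ge\max_{\sigma_1\le\sigma\le\sigma_2}\beta(\sigma,L)$ semialgebraically with $v(\sigma_1,L,\lambda(L))>b$. Integrating the second, we get

$$\frac{v(\sigma_2,L,\lambda(L))-b}{v(\sigma_1,L,\lambda(L))-b}\ge e^{(\sigma_2-\sigma_1)L}.$$

The left side is a semialgebraic function of $L$, so this is impossible. ∎

**Remark.** For $M=0$, the equivalence of (A) and (D) is the classical characterization of co-finite convex functions [15], and needs no tameness. Taking $h$ to be an indicator function in case (ii) gives the statement on quadratic programs in the Introduction.

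**Corollary 4.** *Let $K$ be a tame closed convex cone and let $M$ be symmetric and copositive. The following are equivalent:*

(A) *$M\in Q$;*

(B) *$(q,M)$ is solvable for a dense set of $q$;*

(C) *$M\in R_0$;*

(D) *$M$ is strictly copositive.*

**Proof.** Theorem 3(i) shows that (A), (B) and (D) are equivalent. A zero $x\in K$ of $f$ minimizes $f$ on $K$, so $Mx\in K^*$ and $x$ solves $(0,M)$. Conversely, every solution of $(0,M)$ is such a zero. Hence (C) and (D) are equivalent. ∎

We shall twice use the following observation. Let $M$ be symmetric and copositive, and suppose $q^{\mathrm T}x>0$ for every nonzero zero $x\in K$ of $f$. Then $(q,M)$ is solvable. Indeed, an unbounded sublevel set of $f(z)+q^{\mathrm T}z$ in $K$ would have a limiting direction $x$ with $f(x)=0$ and $q^{\mathrm T}x\le0$. So a minimizer exists.

Call $(q,M)$ *strictly feasible* if $q+Mz\in\operatorname{int}K^*$ for some $z\in K$. A symmetric copositive $M$ is *copositive-plus* if $Mx=0$ at every zero $x\in K$ of $f$. The next result identifies the exact role of this hypothesis of Pang's. Sufficiency is well known (compare [5]), and symmetric matrices for which feasibility implies solvability over the orthant are studied in [10].

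**Corollary 5.** *Let $K$ be a tame proper cone and let $M$ be symmetric and copositive. Every strictly feasible problem $(q,M)$ is solvable if and only if $M$ is copositive-plus.*

**Proof.** Let $M$ be copositive-plus and $q+Mz\in\operatorname{int}K^*$. Every nonzero zero $x\in K$ has $q^{\mathrm T}x=(q+Mz)^{\mathrm T}x>0$, so the observation applies.

Conversely, let $x\in K$ be a zero with $Mx\neq0$. Since $Mx\in K^*$, there are $z\in K$ and $w\in\operatorname{int}K^*$ with $x^{\mathrm T}Mz>x^{\mathrm T}w$. Put $q=w-Mz$. Then $(q+\lambda Mx,M)$ is strictly feasible for all $\lambda\ge0$. As $q^{\mathrm T}x<0$, Lemma 2 shows that it is unsolvable for large $\lambda$. ∎

Smoothness cannot take the place of tameness.

**Proposition 6.** *There is a cone in $\mathbb R^3$, over a convex body with $C^\infty$ boundary of positive curvature, for which $M=\operatorname{diag}(1,-1,-1)$ is copositive and belongs to $Q$ but not to $R_0$.*

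**Proof.** With $s=\sin(\theta/2)$, let $\chi(\theta)=\exp(-s^{-2}+\sin s^{-4})$, extended by $0$ where $s=0$. This function is smooth and $2\pi$-periodic, and it vanishes to infinite order at $0$. Put

$$\rho=(1-\varepsilon\chi)^{1/2},\qquad u(\theta)=(1,\rho\cos\theta,\rho\sin\theta).$$

For small $\varepsilon>0$, the curve $u$ bounds a convex body of positive curvature. Let $K$ be the cone over it. Since $u^{\mathrm T}Mu=\varepsilon\chi$, the matrix $M$ is copositive, and its zeros in $K$ form the ray through $x=(1,1,0)$. So $M\notin R_0$.

If $q^{\mathrm T}x>0$, the observation gives a solution. If $q$ is a nonnegative multiple of $(1,-1,0)$, then $q\in K^*$ and $z=0$ is a solution.

For any other $q$, let $\ell(\theta)=q^{\mathrm T}u(\theta)$. At $0$ it has the Taylor series of $q_1+q_2\cos\theta+q_3\sin\theta$. Hence $\ell<0$ on a one-sided punctured neighbourhood of $0$, and there $\ell'/\ell=O(1/|\theta|)$. On the other hand,

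$$\chi'/\chi=(2s^{-3}-4s^{-5}\cos s^{-4})\,s'$$

takes values of both signs and of order $|\theta|^{-5}$ arbitrarily close to $0$. So $\chi'/\chi=2\ell'/\ell$ at a sequence of points of that neighbourhood tending to $0$.

At such a point put $t=-\ell/(\varepsilon\chi)>0$ and $w=q+tMu$. Then

$$w^{\mathrm T}u=\ell+t\varepsilon\chi=0,\qquad w^{\mathrm T}u'=\ell'+\tfrac12t\varepsilon\chi'=0 .$$

Thus $w$ is normal to $K$ along the ray through $u$. Along the sequence $t\to\infty$, so eventually $w_1=q_1+t>0$. Since $(1,0,0)\in\operatorname{int}K$, it follows that $w\in K^*$, and $tu$ solves $(q,M)$. ∎

**Remark.** In Theorem 3, copositivity on the recession cone cannot replace the affine lower bound. Let $h$ be the indicator function of

$$C=\{(t,y):t\ge\omega(y)\},\qquad \omega(y)=\max(0,|y|-|y|^{1/2}),$$

and let $M=\operatorname{diag}(1,-1)$. Then $M$ is copositive, but not strictly, on the recession cone $\{t\ge|y|\}$. Write $q=(-t_0,y_0)$. If $(t_0,y_0)\in C$, this point solves (1). Otherwise the open set $\{y:\omega(y)-t_0>|y-y_0|\}$ is nonempty and bounded, and $(\omega(y)-t_0)^2-(y-y_0)^2$ attains a maximum on it. At the maximizer, $(\omega(y)-t_0)\xi=y-y_0$ for every $\xi\in\partial\omega(y)$. Hence $(\omega(y),y)$ solves (1).

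We now drop symmetry. Let $K\ne\{0\}$ be a pointed closed convex cone. Fix $g$ positive on $K\setminus\{0\}$, and let $B=\{u\in K:g^{\mathrm T}u=1\}$. An *equilibrium* of a continuous map $F:B\to\mathbb R^n$ is a point $u\in B$ with $F(u)^{\mathrm T}(y-u)\ge0$ for all $y\in B$. Equivalently, it is a fixed point of $u\mapsto\operatorname{proj}_B(u-F(u))$. Call it *negative* if $u^{\mathrm T}F(u)<0$. *Index* means the fixed point index of this map [9]. Positive scaling of $F$ changes neither the equilibria nor their index.

**Lemma 7.** *If $M\notin Q$, there are arbitrarily small vectors $r$ for which the negative equilibria of $u\mapsto Mu+r$ form a compact set of total index $1$.*

**Proof.** Let $(q,M)$ be unsolvable, so that $q\notin K^*$. Put $F_t(u)=tMu+q$ for $t\ge0$. No equilibrium of $F_t$ has $u^{\mathrm T}F_t(u)=0$, since then $F_t(u)\in K^*$ and $tu$ would solve $(q,M)$. So on each bounded interval of $t$, the pairs $(u,t)$ with $u$ a negative equilibrium form a compact, relatively open subset of all equilibrium pairs. By homotopy invariance, their total index does not depend on $t$.

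At $t=0$ the equilibria are the minimizers of $q^{\mathrm T}u$ on $B$. All of them are negative, so the total index is $1$. Take $r=q/t$ with $t$ large. ∎

This gives a known existence theorem, essentially Karamardian's [8].

**Corollary 8.** *A copositive matrix in $R_0$ lies in the interior of $Q$.*

**Proof.** Suppose $M_k\to M$ with $M_k\notin Q$. Lemma 7 gives negative equilibria of $M_ku+r_k$ with $r_k\to0$. A limit point $u$ is an equilibrium of $Mu$ with $u^{\mathrm T}Mu\le0$. By copositivity equality holds, so $u$ solves $(0,M)$. ∎

**Proposition 9.** *Let $K$ be proper. Suppose that the relative boundary of $B$ is of class $C^2$ near a point $x$, with nonzero second fundamental form at $x$. Then some copositive matrix outside $R_0$ lies in the interior of $Q$.*

**Proof.** A change of variables $z=A\hat z$ replaces $M$ by $A^{\mathrm T}MA$ and preserves all the properties concerned. Write $z=(z_1,z_2,z_3,\tilde z)$, where $\tilde z$ is absent if $n=3$. We may assume that $g=x=e_1$ and that, near $x$, the body $B$ is given by $u_2\ge\varphi(u_3,\tilde u)$. Here $\varphi$ is convex and $C^2$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Its Hessian $W$ at $0$ is diagonal, with first entry $\kappa>0$. In particular $u_2\ge0$ on $B$.

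There is a constant $c$ such that

$$u_3^2\le c\,(u_2+\|\tilde u\|^2)\quad\text{on }B. \tag{5}$$

Near $x$ this follows from Taylor's formula. Away from $x$ it follows by compactness, because the line $x+\mathbb Re_3$ meets $B$ only at $x$.

Choose $0<\mu<1/c$ and $0<\gamma<\mu/\kappa$, and define

$$Mz=(z_2,\ \gamma z_1,\ -\mu z_3,\ \tilde z).$$

By (5), the form $u^{\mathrm T}Mu=(1+\gamma)u_2-\mu u_3^2+\|\tilde u\|^2$ is positive on $B\setminus\{x\}$. Also $Mx=\gamma e_2\in K^*$. So $M$ is copositive, and $x$ solves $(0,M)$.

We compute the index of $x$, working in the hyperplane $u_1=1$. There the map $Mu$ projects to $F(u)=(\gamma,-\mu u_3,\tilde u)$. The point $x-F(x)$ lies at distance $\gamma$ from $B$, on the outer normal at $x$. Near this point $\operatorname{proj}_B$ is $C^1$. Its derivative there is the orthogonal projection onto the tangent space, followed by $(I+\gamma W)^{-1}$. Hence $T(u)=\operatorname{proj}_B(u-F(u))$ satisfies

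$$\det(I-T'(x))=\frac{\det\big(\gamma W+\operatorname{diag}(-\mu,1,\dots,1)\big)}{\det(I+\gamma W)}<0 .$$

By the implicit function theorem, $x$ has a neighbourhood $U$ with the following property. For all $(M',r)$ near $(M,0)$, the map $M'u+r$ has exactly one equilibrium in $U$, and its index is $-1$.

Suppose $M_k\to M$ with $M_k\notin Q$, and choose $r_k\to0$ as in Lemma 7. Every limit point $u$ of negative equilibria of $M_ku+r_k$ has $u^{\mathrm T}Mu\le0$, and so equals $x$. For large $k$, therefore, all negative equilibria lie in $U$. Their total index is then $0$ or $-1$, contrary to Lemma 7. ∎

**Remark.** For example, take the second-order cone $\{z_1\ge0,\ z_2(2z_1-z_2)\ge z_3^2\}$, which is isomorphic to the cone of $2\times2$ positive semidefinite matrices. The construction gives, up to scale, $Mz=(12z_2,\,3z_1,\,-4z_3)$.

Polyhedral cones behave differently. The next lemma extends the copositive cases of Propositions 5 and 7 of [13], and its choice of right-hand side is modelled on that paper. Related conditions for the orthant appear in [12].

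**Lemma 10.** *Let $K$ be a proper polyhedral cone and $M$ copositive. Let $x\ne0$ solve $(0,M)$, and let $E$ be the face of $K$ having $x$ in its relative interior. Suppose that*

$$z\in E,\quad Mz\perp E\quad\Longrightarrow\quad Mz\in K^*. \tag{6}$$

*Then $M\notin Q$.*

**Proof.** Since $x$ minimizes the form on $K$, we have $(M+M^{\mathrm T})x\in K^*$. This vector and $Mx$ both lie in $K^*$ and are orthogonal to $x$, hence to $E$. Therefore $M^{\mathrm T}x\perp E$.

Choose $q_0\in K^*$ with $K\cap q_0^\perp=E$. The solvable right-hand sides form the union of the finitely many closed cones

$$C_G=\{w-Mz:\ z\in G,\ w\in K^*\cap G^\perp\},$$

where $G$ runs over the faces of $K$. If $M\in Q$, one $C_G$ contains $q_0-\varepsilon x$ for a sequence of $\varepsilon\downarrow0$, and so contains $q_0$.

Write $q_0=w-Mz$ accordingly. From $q_0^{\mathrm T}z+z^{\mathrm T}Mz=0$ and copositivity we get $z\in E$. The functional $Mz=w-q_0$ is nonnegative on $E$ and vanishes at $x$, so $Mz\perp E$. By (6), $Mz\in K^*$. As $w=q_0+Mz$ vanishes on $G$, so does $q_0$. Thus $G\subseteq E$.

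Now write $q_0-\varepsilon x=w'-Mz'$ with $z'\in G$ and $w'\in K^*$. Multiplying by $x^{\mathrm T}$ gives $-\varepsilon\|x\|^2=x^{\mathrm T}w'\ge0$, which is false. ∎

**Corollary 11.** *Let $K$ be a proper polyhedral cone and let $M\notin R_0$ be copositive. Then $M$ is a limit of copositive matrices outside $Q$. If $n\le3$, then $M\notin Q$.*

**Proof.** Take $x$ and $E$ as in Lemma 10, and let $P$ be the orthogonal projector onto $x^\perp$. For $\delta>0$, the matrix $M_\delta=M+\delta P$ is copositive and $x$ solves $(0,M_\delta)$. If $z\in E$ and $M_\delta z\perp E$, then $z^{\mathrm T}M_\delta z=0$, so $z$ is a nonnegative multiple of $x$. Thus (6) holds for $M_\delta$, and $M_\delta\notin Q$.

Now let $n\le3$. Condition (6) holds for $M$ if $E$ is a ray or $E=K$. The remaining case is $n=3$ and $\dim E=2$. If the subspace $\{z\in\operatorname{span}E:Mz\perp E\}$ is the line through $x$, then (6) holds again. Otherwise $Mz=\ell(z)\nu$ on $\operatorname{span}E$, where $\nu\in K^*$ spans $E^\perp$ and $\ell$ is linear. Since $\ell(x)\ge0$, the function $\ell$ is nonnegative on an extreme ray of $E$. That ray solves $(0,M)$, and Lemma 10 applies to it. ∎

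The following construction adapts the device of two equal rows from [11].

**Proposition 12.** *Over every proper polyhedral cone of dimension $n\ge4$, there is a copositive matrix of rank two that belongs to $Q$ but not to $R_0$.*

**Proof.** Let $u^1,u^2$ be adjacent vertices of $B$. They span a face $E$ of $K$, and we choose $\nu\in K^*$ with $K\cap\nu^\perp=E$. The space $E^\perp$ has dimension at least two and $K^*$ is pointed, so some $k\in E^\perp$ takes both signs on $K$. Choose $l$ with $l^{\mathrm T}u^1=1$ and $l^{\mathrm T}u^2=-1$, and put

$$M=g\nu^{\mathrm T}+\varepsilon kl^{\mathrm T}.$$

Checking the vertices shows that $|k^{\mathrm T}u|\le c\,\nu^{\mathrm T}u$ on $B$ for some $c$. Hence $u^{\mathrm T}Mu\ge\frac12\nu^{\mathrm T}u$ on $B$ for small $\varepsilon>0$. So $M$ is copositive. Since $M(u^1+u^2)=0$, it is not in $R_0$.

Let $K_1$ be generated by all vertices of $B$ except $u^2$. The only zeros of the form in $K_1$ are the multiples of $u^1$. Moreover $Mu^1=\varepsilon k\notin K_1^*$, because $k$ is negative at a vertex other than $u^1,u^2$. Thus $M$ is in $R_0$ over $K_1$, and by Corollary 8 it is in $Q$ over $K_1$. Since $Mu^2=-\varepsilon k$, the same holds for the cone $K_2$ that omits $u^1$.

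Given $q$, suppose that $q^{\mathrm T}u^1\le q^{\mathrm T}u^2$; the other case uses $K_2$. Let $z$ solve $(q,M)$ over $K_1$ and put $w=q+Mz$. Since $M^{\mathrm T}(u^2-u^1)=0$, we have $w^{\mathrm T}u^2\ge w^{\mathrm T}u^1\ge0$. Hence $w\in K^*$, and $z$ solves $(q,M)$ over $K$. ∎

Together these results give the classification.

**Theorem 13.** *Let $K\subseteq\mathbb R^n$ be a tame proper cone.*

(A) *Every symmetric copositive matrix in $Q$ is strictly copositive, and so belongs to $R_0$.*

(B) *Every copositive matrix in the interior of $Q$ belongs to $R_0$ if and only if $K$ is polyhedral.*

(C) *Every copositive matrix in $Q$ belongs to $R_0$ if and only if $K$ is polyhedral and $n\le3$.*

**Proof.** Part (A) is in Corollary 4. For polyhedral $K$, parts (B) and (C) follow from Corollary 11 and Proposition 12.

Let $K$ be nonpolyhedral, so that $n\ge3$. By cell decomposition, the relative boundary of $B$ has a dense open subset that is a finite union of connected $C^2$ hypersurfaces. If the second fundamental form vanished on all of them, each would lie in a supporting hyperplane. Finitely many supporting hyperplanes would then cover the boundary, and $B$ would be a polytope. So Proposition 9 applies, and both implications fail. ∎

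**Remark.** By Corollaries 8 and 11, a copositive matrix over a proper polyhedral cone is in $R_0$ exactly when it is in the interior of $Q$. For copositive matrices, Pang's conjecture thus becomes true in every dimension once solvability is required to survive small changes in $M$. We have not proved this for all semimonotone matrices over the orthant, nor have we classified the cones that are not tame.
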